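# LoRA as a Source of Policy Drift in GRPO Fine-Tuning: Sharp Rates for Single-Layer Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) has been proposed as a substitute for the KL penalty in Group Relative Policy Optimization (GRPO), on the basis of a drift bound that grows at least exponentially with training time. We determine how far this time dependence can be improved for a single-layer sigmoid policy trained by the GRPO gradient flow on finitely many prompts. We measure drift by the norm of the weight update, which gives the growth rate of the forward KL divergence on Gaussian evaluation inputs.

For every rank $r$ and width $m=nr$ with $n\ge2$, we construct tasks on which LoRA approaches the optimal objective value while drifting at the exact rate $t^{(m-r)/(m+r)}$. This holds with high probability over the standard initialization. Full fine-tuning approaches the same value with bounded drift. Conversely, every LoRA trajectory has drift $O(t^\gamma)$ for some $\gamma<1$, so the supremum of the exponents over all widths is 1 at every rank. In one construction, where response length depends on the prompt, the KL penalty itself causes the polynomial drift: removing it lowers the drift to $\Theta(\log t)$.

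## 1 Introduction

Reinforcement fine-tuning with GRPO (Shao et al., 2024) usually penalizes the KL divergence to a reference policy. The paper *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning: From Theory to Practice*, cited below as [IKL], argues that LoRA (Hu et al., 2022) can take over this role. For a single sigmoid layer, it bounds the logit shift on an evaluation input and deduces a KL bound that is independent of the pretrained weights. Both bounds increase with the rank. A Grönwall argument makes the first exponential in training time and the second doubly exponential.

If low rank replaced the penalty in general, a better analysis should give bounded or slowly growing drift, at least at rank one. We show that no such analysis exists for this layer under the GRPO gradient flow. Throughout, the prompt set is finite and LoRA starts from $B_0=0$.

Our contributions are as follows. First, for every rank $r$ and width $m=nr$ with $n\ge 2$, we construct a KL-free task on which LoRA has drift
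$$\Theta\big(t^{(m-r)/(m+r)}\big)$$
with probability at least $1-\delta$ over a Gaussian $A_0$. Full fine-tuning has bounded drift on this task, and both methods approach the optimal reward (Theorems 2 and 3).

Second, these examples exhaust the possible growth. Their exponents approach 1, while every individual LoRA trajectory has an exponent below 1. As a baseline, full fine-tuning never exceeds $O(\log t)$ (Theorem 1).

Third, combining LoRA with the penalty can be worse than using either alone. For any KL coefficient $\beta>0$, we give a task with prompt-dependent response lengths on which the four configurations in the ablation of [IKL] have the following drift, again with probability at least $1-\delta$ (Theorem 4).

| | Without KL penalty | With KL penalty |
|---|---|---|
| Full fine-tuning | $\Theta(\log t)$ | $O(1)$ |
| LoRA of rank $r$ | $\Theta(\log t)$ | $\Theta(t^{(m-r)/(m+r)})$ |

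In the right column, both methods converge to the same policy on the training prompts. The limiting training reward and training KL therefore do not reveal the drift.

## 2 Related Work

Biderman et al. (2024) observe that LoRA forgets less than full fine-tuning, and Schulman and Thinking Machines Lab (2025) report that rank one can match full fine-tuning in reinforcement learning. The bound of [IKL] is stated for a cross-entropy surrogate with random inputs and two random factors. We keep its policy class but study the GRPO objective with the standard initialization. Our examples thus limit any version of that bound for GRPO, and do not contradict its statement.

Mu and Klabjan (2026) bound the growth of the LoRA factors under gradient descent on general smooth losses, and Wang, Liu and Lui (2026) sharpen their estimate. In continuous time the sharper estimate corresponds to drift $O(t)$, the best general bound we know of. We improve it by a power of $t$ on each of our tasks, and show that no uniform power can be gained.

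The closest construction is due to Razin and Cohen (2020). They give a $2\times2$ matrix completion problem in which the norm of a factorized matrix grows at least as the inverse square root of the loss, starting from balanced factors with positive determinant. Up to a column swap, their pattern of observations is the case $m=2$ of ours, and the idea that an unobserved entry can be forced to diverge comes from there. Gillis and Glineur (2011) had noted that low-rank approximation with missing entries need not have a minimizer. We obtain matching rates in time, at every rank, with exponents approaching the largest possible. We also show that a KL penalty can produce the required pattern.

Logarithmic parameter growth is known for logistic regression (Soudry et al., 2018; Ji and Telgarsky, 2019). Convergence of softmax policy gradient has been studied for tabular policies (Mei et al., 2020) and under conditions on linear features (Lin et al., 2025). Our proofs use the balancedness law (Du et al., 2018), the link between symmetries and conserved quantities (Kunin et al., 2021), and the method of bounding trajectory length through a gradient inequality (Kurdyka, 1998).

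## 3 Problem Setting

A prompt is a vector $x\in\mathbb R^k$ with a response length $h\le d$. Given a weight update $\Delta\in\mathbb R^{d\times k}$, the policy $\pi_\Delta(x)$ emits independent bits $y_1,\dots,y_h$ with
$$\Pr(y_j=1)=\sigma(z_j),\qquad z=(W_0+\Delta)x,$$
where $\sigma$ is the sigmoid. The case $h=d$ is the layer of [IKL].

A *task* consists of $W_0$, a distribution on finitely many prompts, rewards $R(x,y)\in[0,1]$, and a coefficient $\beta\ge0$. Its objective is the smooth, bounded function
$$J(\Delta)=\mathbb E_x\Big[\mathbb E_{y\sim\pi_\Delta(x)}R(x,y)-\beta D_{\rm KL}\big(\pi_\Delta(x)\,\|\,\pi_0(x)\big)\Big].$$

With mean-centered advantages, the expected on-policy GRPO update is the gradient of $J$, up to a constant factor on the reward term. This factor is absorbed by rescaling time and $\beta$. We study the small-step limit, in which $t$ is the learning rate times the number of steps:
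$$\text{full fine-tuning: }\ \dot\Delta=\nabla J(\Delta),\quad\Delta_0=0;$$
$$\text{LoRA: }\ \dot\theta=\nabla_\theta J(BA),\quad\theta=(A,B),\quad B_0=0.$$

| Symbol | Description |
|---|---|
| $A\in\mathbb R^{r\times k}$, $B\in\mathbb R^{d\times r}$ | LoRA factors, with $\Delta=BA$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lVert\Delta_t\rVert$ | Drift at time $t$ |
| $\mathrm{kl}(z,z')$ | $D_{\rm KL}(\mathrm{Ber}(\sigma(z))\,\Vert\,\mathrm{Ber}(\sigma(z')))$ |
| $x_e$ | Evaluation input, on which all $d$ bits are emitted |

The constants $c,C>0$, and those implicit in $O,\Theta,\lesssim,\asymp$, may depend on the task, the rank and the initialization, but not on time. The next two sections answer the following question.

> *How fast can the policy move away from the reference as training continues, and does a small rank slow it down?*

## 4 Theoretical Analysis of the Drift

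We first relate drift to KL divergence. Direct computation gives
$$\mathrm{kl}(z+u,z)=\int_0^u v\,\sigma'(z+v)\,dv,\qquad \mathrm{kl}(z+u,z)+\mathrm{kl}(z,z+u)=u\big(\sigma(z+u)-\sigma(z)\big).\tag{1}$$

**Proposition 1** (Drift and KL Divergence). *For $x_e\sim\mathcal N(0,I_k)$, the expected KL divergence between $\pi_0(x_e)$ and $\pi_\Delta(x_e)$, in either order, is at most $\sqrt d\,\|\Delta\|$. The forward divergence satisfies*
$$\mathbb E\,D_{\rm KL}\big(\pi_0(x_e)\,\|\,\pi_\Delta(x_e)\big)\ge c\|\Delta\|-C,$$
*with constants depending only on $W_0$.*

*Proof.* By (1), either divergence is at most $\|\Delta x_e\|_1$, which gives the upper bound. With $a=\sigma(-|z|)$,
$$\mathrm{kl}(z,z+u)=\log\big(\sigma(z)e^{\sigma(-z)u}+\sigma(-z)e^{-\sigma(z)u}\big)\ge a|u|+\log a.$$
For $z=(W_0x_e)_j$, the quantity $\mathbb E\log a$ is finite. The function $v\mapsto\mathbb E[a|\langle v,x_e\rangle|]$ is continuous and positive on the unit sphere. Summing over the rows of $\Delta$ gives the lower bound. □

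Now let $\dot w=\nabla F(w)$, where $F$ is smooth and bounded. Put
$$\varepsilon(t)=\lim_{t'\to\infty}F(w_{t'})-F(w_t),\qquad \ell(t)=1+\|w_0\|+\int_0^t\|\dot w\|.$$
Then $\|w_t\|\le\ell(t)$ and $-\dot\varepsilon=\|\nabla F\|^2=\|\nabla F\|\,\dot\ell$. Cauchy–Schwarz shows that the flow exists for all time and that
$$\big(\ell(t)-\ell(t')\big)^2\le t\,\varepsilon(t')\qquad(0\le t'\le t).\tag{2}$$

**Proposition 2** (Trajectory Length). *We always have $\ell^2=o(t)$. For $\nu>0$, the bound $\varepsilon\lesssim\ell^{-\nu}$ implies $\ell^2=O(t^{2/(2+\nu)})$, and the bound $\varepsilon\lesssim e^{-\nu\ell}$ implies $\ell=O(\log t)$.*

*Proof.* By (2), $\limsup\ell(t)^2/t\le\varepsilon(t')$ for every $t'$, which gives the first claim. The other claims are trivial if $\ell$ is bounded. Otherwise apply (2) with $\ell(t')=\ell(t)/2$ and with $\ell(t')=\ell(t)-1$, respectively. □

### 4.1 An Upper Bound for Every Task

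The constructions later in the paper do not depend on this subsection. It uses two standard tools.

*O-minimality* (Wilkie, 1996; van den Dries, 1998). Call a set or function *definable* if it is first-order definable in the real field with exponentiation. A definable family of nonempty sets has a definable selection. A definable function of one variable $s$ is eventually $C^1$ and monotone. The germs of such functions at $+\infty$ form a field closed under differentiation.

In particular, every germ has a limit in $[-\infty,\infty]$. L'Hôpital's rule then gives, for $a>0$,
$$f=O(s)\ \Rightarrow\ f'=O(1),\qquad f=o(e^{-as})\ \Rightarrow\ f'=o(e^{-as}).\tag{3}$$

*Resolution of singularities* (Hironaka, 1964). Let $\mathbb K$ be a finitely generated field extension of $\mathbb R$, and let $\mathcal F\subset\mathbb K^\times$ be finite. Then there is a smooth projective $\mathbb R$-variety $X$ with function field $\mathbb K$ on which every $f\in\mathcal F$ is a morphism to $\mathbb P^1$. Moreover, $X$ can be chosen so that all their zeros and poles lie in one divisor with simple normal crossings.

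**Proposition 3** (Gradient Inequality). *Fix a task and $v\in\mathbb R$. For LoRA, let $w=\theta$, $F(w)=J(BA)$ and $\chi(w)=\|w\|$. For full fine-tuning, let $w=\Delta$, $F=J$ and $\chi=1$. There is $c>0$ such that*
$$\chi(w)\,\|\nabla F(w)\|\ge c\,(v-F(w))\qquad\text{whenever }0<v-F(w)<c.$$

*Proof.* Consider the definable function
$$s\mapsto\min\Big\{1,\ \inf\{e^s\chi(w)\|\nabla F(w)\|:F(w)=v-e^{-s}\}\Big\}.$$
If its limit is positive, we are done. Otherwise there is a definable curve $w(s)$ with
$$F(w(s))=v-e^{-s},\qquad \chi(w(s))\,\|\nabla F(w(s))\|=o(e^{-s}).\tag{4}$$

Each of the finitely many training logits $z$ eventually has constant sign on the curve. Choose $\xi=\pm z$ to be eventually nonnegative. It is a polynomial in $w$. Both $\sigma(z)$ and the binary entropy
$$\log(1+e^{-\xi})+\frac{\xi e^{-\xi}}{1+e^{-\xi}}$$
are smooth functions of the pair $(e^{-\xi},\xi e^{-\xi})$, which lies in $[0,1]^2$ on the curve. Since $F$ is a polynomial in these probabilities and entropies, every vector $V$ satisfies
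$$\big|e^{-s}-\langle\nabla F,V\rangle\big|=\big|\langle\nabla F,w'-V\rangle\big|\le C\sum_\xi(1+\xi)e^{-\xi}\,\big|\xi'-\langle\nabla\xi,V\rangle\big|.\tag{5}$$

Call $\xi$ *slow* if $\xi=O(s)$, and *fast* otherwise, in which case $\xi/s\to\infty$. We will find $V=V(s)$ such that
$$\|V\|=O(\chi),\qquad \langle\nabla\xi,V\rangle=\begin{cases}\xi'+o(e^{-s})&\text{for slow }\xi,\\ O(\xi)&\text{for fast }\xi.\end{cases}\tag{6}$$
For fast $\xi$, the term $(1+\xi)e^{-\xi}\xi'$ is the derivative of $-(2+\xi)e^{-\xi}$, so it is $o(e^{-s})$ by (3). Thus (6) makes the right side of (5) equal to $o(e^{-s})$. Then $\langle\nabla F,V\rangle\sim e^{-s}$, contradicting (4).

*Full fine-tuning.* The gradients $\nabla\xi$ are constant. Let $V$ be the orthogonal projection of $w'$ onto the span of the slow gradients. For slow $\xi$ we have $\langle\nabla\xi,V\rangle=\xi'=O(1)$ by (3). Hence $V=O(1)$, and (6) holds.

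*LoRA.* Let $\mathbb K$ be the field of germs generated over $\mathbb R$ by the coordinates of $w(s)$. Let $\mathcal F$ consist of the nonzero germs among these coordinates and the $\xi$'s, and take $X$ as above.

The bounded germs in $\mathbb K$ form a valuation ring with residue field $\mathbb R$. Since $X$ is projective, this ring dominates the local ring $\mathcal O$ of a real point of $X$. Thus elements of $\mathcal O$ are bounded germs, and elements of its maximal ideal tend to zero.

By the choice of $X$, there are regular parameters $u_1,\dots,u_e$ of $\mathcal O$ such that each $f\in\mathcal F$ is a unit times $\prod_i u_i^{a_i}$, with $a_i\in\mathbb Z$. Also, either $f$ or $1/f$ lies in $\mathcal O$. The derivations $\partial_i=\partial/\partial u_i$ preserve $\mathcal O$, and $f'=\sum_i u_i'\,\partial_if$ for all $f\in\mathbb K$.

Let $I$ be the set of indices with $\log|u_i|=O(s)$. By (3), $u_i'/u_i=O(1)$ for $i\in I$, and $u_i'=o(e^{-2s})$ for $i\notin I$. Define the derivation
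$$D=\sum_{i\in I}u_i'\,\partial_i,$$
and put $V=Dw$, coordinate by coordinate. Since $\xi$ is a polynomial in $w$, we have $\langle\nabla\xi,V\rangle=D\xi$.

The monomial form gives $Df/f=O(1)$ for every $f\in\mathcal F$. Hence $\|V\|=O(\|w\|)$ and $D\xi=O(\xi)$. For slow $\xi$, the fact that $\xi$ or $1/\xi$ lies in $\mathcal O$ gives $\partial_i\xi=O(1+\xi^2)=O(s^2)$. Therefore
$$\xi'-D\xi=\sum_{i\notin I}u_i'\,\partial_i\xi=o(e^{-s}),$$
which proves (6). □

**Theorem 1** (Upper Bounds on the Drift). *For every task, rank and $A_0$, there is $\gamma<1$ such that the LoRA flow satisfies $\|\Delta_t\|=O(t^\gamma)$. For every task, the full fine-tuning flow satisfies $\|\Delta_t\|=O(\log t)$.*

*Proof.* If $\varepsilon$ ever vanishes, the flow is stationary. Otherwise apply Proposition 3 with $v=\lim F(w_t)$.

For LoRA, eventually $-\dot\varepsilon\ge c\,\varepsilon\,\dot\ell/\ell$, so $\varepsilon\lesssim\ell^{-c}$. For full fine-tuning, eventually $-\dot\varepsilon\ge c\,\varepsilon\,\dot\ell$, so $\varepsilon\lesssim e^{-c\ell}$. Proposition 2 and the inequality $\|BA\|\le\|\theta\|^2/2$ finish the proof. □

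### 4.2 Exact Rates for Triangular Losses

Let $d=k=m=np$ with $n\ge2$ and $p\ge1$. Split the indices into $n$ blocks of size $p$, and write $b(i)=\lceil i/p\rceil$. An entry $(j,i)$, in row $j$ and column $i$, is called

- *central* if $b(j)=b(i)$;
- *upper* if $b(j)<b(i)$;
- *hidden* if $b(j)>b(i)$.

Write $M^0$ and $M^+$ for the central and upper parts of a matrix $M$. The following losses pull $\Delta$ toward $\tau I$ and ignore its hidden entries.

**Assumption 1.** *For some $\rho,\kappa,\tau\in(0,1]$,*
$$L(\Delta)=\sum_{b(j)\le b(i)}\varphi_{ji}\big((\Delta-\tau I)_{ji}\big).$$
*Each $\varphi_{ji}$ is smooth, bounded and nonnegative, with $\varphi_{ji}(0)=0$ and*
$$|\varphi_{ji}'(u)-\omega_{ji}u|\le\frac{\omega_{ji}u^2}{2\rho}\qquad(|u|\le\rho).$$
*Here $\omega_{ji}\in[\frac12,1]$ for central entries and $\omega_{ji}=\kappa$ for upper entries.*

**Assumption 2.** *We have $r\ge p$ and $B_0=0$. For some $\lambda\in(0,1]$, each of the $n$ column blocks of $A_0$, of size $r\times p$, has smallest singular value at least $\lambda$, and $\|A_0\|_{\rm op}\le1/\lambda$.*

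For $|u|\le\rho$, Assumption 1 gives, with indices omitted,
$$\tfrac12\omega u^2\le u\varphi'(u)\le\tfrac32\omega u^2,\qquad \tfrac14\omega u^2\le\varphi(u)\le\omega u^2,\qquad |2\varphi(u)-u\varphi'(u)|\le\omega|u|^3/\rho.\tag{7}$$
Put $E=\Delta^0-\tau I$, $N=\Delta^+$ and $G=\nabla L(\Delta)=G^0+G^+$. The LoRA flow that minimizes $L$ is
$$\dot B=-GA^\top,\qquad\dot A=-B^\top G.$$
Proposition 2 and (2) apply with $F=-L$, and $\varepsilon\le L$.

**Proposition 4** (Trapping). *There are $\kappa_0(m,\lambda)>0$ and $\tau_0(m,\lambda,\rho,\kappa)>0$ with the following property. Under Assumptions 1 and 2 with $\kappa\le\kappa_0$ and $\tau\le\tau_0$, we have $\|E\|<\tau/2$ and $\|N\|<\rho$ for all large $t$.*

*Proof.* Set
$$T=m(160/\lambda)^2,\qquad K=\frac{2\sqrt{mT}}{\lambda},\qquad\kappa_0=\min\Big\{\frac{\lambda^2}{480K},\frac1{100K^2}\Big\},$$
$$\tau_0=\min\Big\{\frac{\rho}{K+1},\ \frac{\lambda}{2\sqrt{mT}},\ \rho\sqrt\kappa\Big\}.$$

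Initially $L\le m\tau^2$. For $t\le T$, inequality (2) therefore gives $\|\theta_t-\theta_0\|\le\tau\sqrt{mT}\le\lambda/2$. On this interval, every column block of $A$ has smallest singular value at least $\lambda/2$. We also have $\|A\|_{\rm op}\le2/\lambda$ and $\|\Delta\|\le K\tau$, so (7) applies to every term of $L$.

At some time $t_0\le T$, we have $\|\nabla_\theta L\|\le\tau\sqrt{m/T}$. At that time,
$$\frac\lambda8\|E\|\le\|G^0A^\top\|\le\|GA^\top\|+\|G^+A^\top\|\le\tau\sqrt{m/T}+\frac{3\kappa K\tau}{\lambda}.$$
Thus $\|E\|\le\tau/10$, and
$$L\le\|E\|^2+\kappa K^2\tau^2\le\tau^2/50.$$

The trajectory is now inside the region $\{\|E\|<\tau/2,\ \|N\|<\rho\}$. On its boundary, (7) gives $L\ge\min\{\tau^2/32,\kappa\rho^2/4\}>\tau^2/50$. Since $L$ is nonincreasing, the trajectory never leaves. □

**Theorem 2** (Polynomial Drift under Low-Rank Updates). *Under the hypotheses of Proposition 4, suppose that $p\le r<m$. Then $L(\Delta_t)\to0$, and for all large $t$,*
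$$c\,t^{\frac{m-r}{m+r}}\le\|\Delta_t\|\le C\,t^{\frac{m-p}{m+p}}.\tag{8}$$
*The exponents agree when $r=p$. If instead $r=m$ and $A_0$ is invertible, then $L(\Delta_t)\to0$ and $\Delta_t$ is bounded.*

*Proof.* We work after the trapping time. Every diagonal block $\Delta_{aa}$ has smallest singular value at least $\tau/2$, so $\|\Delta\|\ge\tau/2$. Put
$$S=\langle G^+,N\rangle,\qquad g=\|\theta\|\,\|\nabla_\theta L\|.$$
By (7),
$$L\asymp\|E\|^2+\|N\|^2,\qquad S\asymp\|N\|^2,\qquad\|G^0\|\asymp\|E\|,\qquad\|G^+\|\asymp\|N\|.$$

*Step 1: the factors are controlled by their product.* The flow conserves $AA^\top-B^\top B=A_0A_0^\top$. Hence
$$\|\Delta\|^2=\operatorname{tr}(B^\top BAA^\top)\ge\operatorname{tr}\big((B^\top B)^2\big)\ge\|B\|^4/r.$$
Also $\|\theta\|^2=2\|B\|^2+\|A_0\|^2$ and $2\|\Delta\|\le\|\theta\|^2$. Thus
$$\|\theta\|^2\asymp\|\Delta\|.\tag{9}$$

*Step 2: small loss requires a large update.* The matrix $\Delta-N$ is block lower triangular, so its determinant has absolute value at least $(\tau/2)^m$. All its singular values are at most $\|\Delta\|$. Since $\operatorname{rank}\Delta\le r$, its last $m-r$ singular values are at most $\|N\|$. Therefore $(\tau/2)^m\le\|\Delta\|^r\|N\|^{m-r}$, and
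$$L\gtrsim\|\Delta\|^{-2r/(m-r)}.\tag{10}$$

*Step 3: a monotone quantity.* Let $\Gamma$ be diagonal with $\Gamma_{ii}=b(i)-(n+1)/2$, and define
$$Q=\tfrac12\operatorname{tr}(B^\top\Gamma B)-\tfrac12\operatorname{tr}(A\Gamma A^\top).$$
Differentiating along the flow gives
$$\dot Q=\langle G,\Delta\Gamma-\Gamma\Delta\rangle=\sum_{b(j)<b(i)}\big(b(i)-b(j)\big)G_{ji}N_{ji}.$$
Every product $G_{ji}N_{ji}$ is nonnegative, and $\|\nabla Q\|\le\frac{n-1}2\|\theta\|$. Thus
$$S\le\dot Q\le\tfrac{n-1}2\,g.\tag{11}$$

*Step 4: the central residual.* The matrix $G\Delta^\top=(GA^\top)B^\top$ has norm at most $g$. Its $a$-th diagonal block is
$$G_{aa}\Delta_{aa}^\top+\sum_{a'>a}G_{aa'}N_{aa'}^\top.$$
The inverses of the blocks $\Delta_{aa}$ are bounded. Together with (11), this yields
$$\|E\|\lesssim g+\|N\|^2\lesssim g.\tag{12}$$

*Step 5: the lower bound.* By (11) and (12),
$$L\le C(S+g^2)\le C\dot Q+C\|\theta\|^2(-\dot L).$$
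Proposition 2 gives $C\|\theta\|^2\le t$ for large $t$. Hence
$$\frac{d}{dt}(tL)\le C\dot Q.$$
Integrating, and using $|Q|\lesssim\|\theta\|^2$ and (9), we obtain
$$tL\lesssim\|\Delta\|.\tag{13}$$
Since $\|\Delta\|=o(t)$, it follows that $L\to0$. Combining (10) and (13) gives $t\lesssim\|\Delta\|^{(m+r)/(m-r)}$, which is the lower bound in (8).

*Step 6: the upper bound.* By (7), the upper entries contribute at most
$$S/2+C\|N\|^3\le\tfrac12S\,(1+C\sqrt L)$$
to $L$, where $C$ may change between occurrences. By (12), the central entries contribute at most $\|E\|^2\lesssim g\sqrt L$. With $\nu=4/(n-1)$, inequality (11) now gives
$$\nu L\le g\,(1+C\sqrt L).$$
We have $L>0$ by (10), and $-\dot L=\|\nabla_\theta L\|\,\dot\ell\ge g\,\dot\ell/\ell$. It follows that
$$\log L+2C\sqrt L+\nu\log\ell$$
is nonincreasing, so $L\lesssim\ell^{-\nu}$. Proposition 2 gives $\|\Delta\|\lesssim t^{2/(2+\nu)}$, and
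$$\frac2{2+\nu}=\frac{n-1}{n+1}=\frac{m-p}{m+p}.$$

*Step 7: full rank.* Suppose $r=m$ and $A_0$ is invertible. The relation $AA^\top\succeq A_0A_0^\top$ bounds the smallest singular value of $A$ from below. Thus $\|\nabla_\theta L\|\ge\|GA^\top\|\gtrsim\sqrt L$, and $L$ decays exponentially. While $L>0$, we also have $\dot\ell\lesssim-\frac d{dt}\sqrt L$, so the trajectory has finite length. □

Step 2 explains the role of the rank. Every matrix with zero loss is invertible. An adapter of lower rank can approach zero loss only by making its hidden entries large, and Step 5 shows that training does so.

## 5 Constructions

We now realize triangular losses as GRPO tasks. Fix $p\ge1$, $n\ge2$, $d=k=m=np$ and $\delta\in(0,1)$. Let $A_0$ have independent standard Gaussian entries.

For each $r\in\{p,\dots,m\}$, the matrix $A_0$ and its column blocks have full rank almost surely. We can therefore choose one $\lambda>0$ such that Assumption 2 holds with probability at least $1-\delta$ for each of these ranks. In both constructions we take $\kappa=\kappa_0$ and $0<\tau\le\tau_0$.

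### 5.1 Sharpness of the Upper Bound in KL-Free GRPO

**Theorem 3** (KL-Free Separation). *There is a task with $\beta=0$ and all responses of length $m$ for which the following hold.*

1. *The full fine-tuning flow converges to a maximizer of $J$.*
2. *For each $r\in\{p,\dots,m\}$, with probability at least $1-\delta$, the LoRA flow satisfies $J(\Delta_t)\to\max J$. Its drift obeys (8) if $r<m$ and is bounded if $r=m$.*

*Proof.* Let $\omega_{ji}$ equal $1$, $\kappa$ and $0$ on central, upper and hidden entries, respectively. Use the $2m$ prompts $e_i$ and $2e_i$ with equal probabilities, and the rewards
$$R(2e_i,y)=\frac1m\sum_j\omega_{ji}y_j,\qquad R(e_i,y)=\frac1m\sum_j\omega_{ji}(1-y_j).$$
Then
$$J(\Delta)=\frac1{2m^2}\sum_{j,i}\omega_{ji}\,\psi\big((W_0+\Delta)_{ji}\big),\qquad\psi(z)=1+\sigma(2z)-\sigma(z).$$

We have $\psi(z)\le\psi(0)$ for $z\le0$, and
$$\psi'(z)=\frac{1+\cosh z-\cosh^2z}{2\cosh^2z\,(1+\cosh z)}.$$
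So $\psi$ has its global maximum at the point $z_*>1$ with $\cosh z_*=(1+\sqrt5)/2$, and $\psi''(z_*)<0$.

Choose $W_0$ so that every central and upper entry of $W_0+\tau I$ equals $z_*$. Then $\max J-J$ is a positive multiple of the loss $L$ with
$$\varphi_{ji}(u)=\omega_{ji}\,\frac{\psi(z_*)-\psi(z_*+u)}{|\psi''(z_*)|}.$$
By Taylor's theorem, Assumption 1 holds with an absolute constant $\rho$. Theorem 2 proves the second claim, after a constant rescaling of time.

Under full fine-tuning the entries evolve independently. The off-diagonal entries stay at zero, and the diagonal entries increase to $\tau$. □

Taking $p=r$ gives the exact exponent $(n-1)/(n+1)$ at any prescribed rank. Since $n$ is arbitrary, Theorem 1 cannot hold with a single $\gamma<1$ for all tasks, even at rank one.

Taking $p=1$ gives one task for all ranks $1\le r\le m$. On it, rank one attains the largest exponent, every rank below $m$ drifts polynomially, and rank $m$ stays bounded.

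### 5.2 LoRA-Based GRPO with and without a KL Penalty

A KL penalty holds unrewarded outputs near their reference values. It can therefore supply the upper terms of a triangular loss, even when the reward checks only one bit.

**Theorem 4** (Drift Caused by the Penalty). *For every $\beta>0$, there is a task with coefficient $\beta$ and prompt-dependent response lengths that satisfies both conclusions of Theorem 3. If its penalty is removed and everything else is kept, the drift is $\Theta(\log t)$ for full fine-tuning, and almost surely $\Theta(\log t)$ for LoRA of every rank.*

*Proof.* Take $\rho=1/4$ and require also $\tau\le1/\beta$. Use the prompts $e_1,\dots,e_m$ with equal probabilities. Prompt $e_i$ has response length $p\,b(i)$ and reward
$$R(e_i,y)=\beta\tau\,y_i.$$
Set the central entries of $W_0$ to $0$ and its upper entries to $\zeta$, where $4\sigma'(\zeta)=\kappa$. The hidden entries correspond to bits that are never emitted in training.

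*With the penalty.* Let $Z=W_0+\tau I$. By (1), for every central or upper entry,
$$\frac{\partial J}{\partial\Delta_{ji}}=-\frac\beta m\,u\,\sigma'(Z_{ji}+u),\qquad u=(\Delta-\tau I)_{ji}.$$
Hence $\max J-J=\frac\beta{4m}L$, where
$$\varphi_{ji}(u)=4\,\mathrm{kl}(Z_{ji}+u,Z_{ji}).$$

The weights $\omega_{ji}=4\sigma'(Z_{ji})$ lie in $[\frac12,1]$ on central entries and equal $\kappa$ on upper entries. Since $|(\log\sigma')'|\le1$, for $|u|\le1/4$ we have
$$|\varphi_{ji}'(u)-\omega_{ji}u|\le\omega_{ji}|u|(e^{|u|}-1)\le2\omega_{ji}u^2.$$
Thus Assumption 1 holds, and Theorem 2 applies to LoRA. Under full fine-tuning the entries again evolve independently, and $\Delta_t\to\tau I$.

*Without the penalty.* Now $J=c_0\sum_i\sigma(\Delta_{ii})$, where $c_0=\beta\tau/m$. Full fine-tuning gives $\Delta=qI$ with $\dot q=c_0\sigma'(q)$. Thus $2q+2\sinh q=c_0t$, and $q\sim\log t$.

Under LoRA, row $B_i$ of $B$ and column $A^i$ of $A$, viewed as vectors in $\mathbb R^r$, form a closed system. With $q=\Delta_{ii}$,
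$$\dot B_i=c_0\sigma'(q)A^i,\qquad\dot A^i=c_0\sigma'(q)B_i.$$
Its solution has the form $B_i=\sinh(v)A_0^i$ and $A^i=\cosh(v)A_0^i$ for a scalar function $v(t)$. Put $a=\|A_0^i\|^2$, which is almost surely positive. Then
$$\|B_i\|^2+\|A^i\|^2=\sqrt{a^2+4q^2},\qquad\dot q=c_0\sigma'(q)\sqrt{a^2+4q^2}.$$
It follows that
$$c_0t=\int_0^q\frac{2+2\cosh u}{\sqrt{a^2+4u^2}}\,du,$$
so again $q\sim\log t$. This holds for each $i$, and therefore
$$\log t\lesssim\|\Delta_t\|\le\|\theta_t\|^2/2\lesssim\log t.\qquad\square$$

For $\beta\ge1/\tau_0$, the choice $\tau=1/\beta$ makes the reward binary. With the penalty, the training KL of both methods converges to the same value, $\mathrm{kl}(\tau,0)\le\tau^2/8$.

### 5.3 Consequences for KL Bounds

The divergence $D_{\rm KL}(\pi_\Delta\|\pi_0)$ is bounded for a fixed reference and input, since there are finitely many responses. The bound of [IKL], however, does not depend on $W_0$. Part 2 below limits bounds of that kind.

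**Corollary 1.** *In Theorem 3, or in Theorem 4 with the penalty, let $p\le r<m$ and $\gamma=(m-r)/(m+r)$. With probability at least $1-\delta$, there is $c>0$ such that LoRA satisfies the following for all large $t$.*

1. *With $W_0$ fixed and $x_e\sim\mathcal N(0,I_m)$,*
$$\mathbb E\,D_{\rm KL}\big(\pi_0(x_e)\,\|\,\pi_{\Delta_t}(x_e)\big)\ge ct^\gamma.$$
2. *Let $\mu=ct^\gamma$. Set all hidden entries of $W_0$ to $\mu$, or all to $-\mu$. Training is unchanged, and for one of the two choices some basis vector $x_e$ satisfies*
$$D_{\rm KL}\big(\pi_{\Delta_t}(x_e)\,\|\,\pi_0(x_e)\big)\ge\mu\tanh(\mu/2).$$

*Under full fine-tuning, both quantities are at most $m\tau$ at all times.*

*Proof.* Part 1 follows from Proposition 1 and (8).

The central and upper entries of $\Delta_t$ are bounded. For small enough $c$, inequality (8) therefore gives a hidden entry $(j,i)$ with $|(\Delta_t)_{ji}|\ge2\mu$. Hidden entries of $W_0$ do not enter $J$. Give them the sign opposite to $(\Delta_t)_{ji}$ and take $x_e=e_i$. By (1), bit $j$ alone contributes at least $\mathrm{kl}(\mu,-\mu)=\mu\tanh(\mu/2)$.

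Under full fine-tuning, $\Delta_t=qI$ with $0\le q\le\tau$. The last claim follows from (1) and Proposition 1. □

## 6 Conclusion

For a single sigmoid layer under the GRPO gradient flow on finitely many prompts, LoRA drift is always $O(t^\gamma)$ for some $\gamma<1$. At every rank there are tasks, of increasing width, whose exact exponents approach 1. On these tasks LoRA matches the limiting objective value of full fine-tuning, whose drift stays bounded. A guarantee that low rank replaces the KL penalty must therefore restrict the task or the training horizon. Keeping the penalty does not by itself give bounded drift when some outputs are never emitted in training.

These rates are asymptotic, with task-dependent constants. They do not cover AdamW, weight decay or a fixed positive step size over an infinite horizon, and they do not show how often the mechanism occurs in language models. The exact exponent in (8) for $p<r<m$ remains open.
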